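\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ee}{\mbf{e}_3\otimes\mbf{e}_3}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title[Failure of the cutting-out property]{Failure of the cutting-out property of the Isotropic Material Design method}
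\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Isotropic Material Design (IMD) method minimizes the compliance over the bulk and shear moduli under a bound on the integral of the trace of the Hooke tensor. Unlike its variants with an $L^p$ cost, it is credited with the cutting-out property: the support of the optimal moduli is expected to select the shape of the body. We prove that this property can fail. In a sufficiently thin three-dimensional slab, loaded by ten self-equilibrated point forces, every optimal body extends to infinity in all horizontal directions. We determine its far field: the material decays with an explicit power of the distance and has an explicit angular profile. The cause is the Poisson effect, and the result also holds for the optimal distribution of any isotropic material with a positive Poisson ratio. For negative Poisson ratios, unbounded optimal bodies occur in the whole plane and, if the ratio is close to zero, in the whole space.
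\end{abstract}

\maketitle

\section{Introduction}

\subsection{On the cutting-out property of the material design methods}

In the Isotropic Material Design (IMD) method of Czarnecki \cite{Cz}, the bulk modulus $k\geq0$ and the shear modulus $\mu\geq0$ are distributed over a design domain $\Omega\subset\R^d$ so as to minimize the compliance under a load $f$. The integral of $dk+2\beta^2\mu$, where $\beta^2=\frac12d(d+1)-1$, must not exceed a given cost $\Lambda$. The moduli are in general measures, and the problem reduces to the stress-based problem
\begin{equation}\label{eq:Z}
Z(\Omega)=\min_{\btau\in\Sigma_f(\Omega)}\int_{\Ob}\rho(\btau),
\end{equation}
see \cite{Cz,BL}. Here $\Sigma_f(\Omega)$ is the set of the stress measures that equilibrate $f$, and $\rho$ is the norm
\begin{equation}\label{eq:IMD}
\rho_{\rm IMD}(\btau)=|\Tr\btau|+\beta\norm{\dev\btau}.
\end{equation}
The optimal distribution of a fixed isotropic material with Poisson ratio $\nu$, studied by Bouchitt\'e and Buttazzo \cite{BBu}, leads to \eqref{eq:Z} with
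\begin{equation}\label{eq:Hooke}
\rho_\nu(\btau)=\big((1+\nu)\norm{\btau}^2-\nu(\tr\btau)^2\big)^{1/2}.
\end{equation}
The case $\nu=0$ is also the reduced form of the Free Material Design (FMD) problem.

Bo{\l}botowski, Czarnecki and Lewi\'nski \cite{BCL} replaced the cost of the IMD method by $L^p$-norms, which gives more accessible problems of power-law elasticity. As the main drawback they name the loss of the \emph{cutting-out property}. For $p>1$ their computed bodies fill $\Omega$, whereas for $p=1$ the support of the moduli is read as the optimal shape. Their explanation \cite[Section 8.3]{BCL} is that only for $p=1$ may the strain be non-zero where the stress vanishes. This shows that voids are possible when $p=1$. The present paper asks whether they must occur.

If a method selects a shape, this shape should at least stop growing as the design domain is enlarged. We therefore consider the following form of the property.
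\begin{itemize}[leftmargin=1.4cm]
\item[(CO)] \emph{For every convex, possibly unbounded, domain $\Omega$ and every balanced load of compact support, problem \eqref{eq:Z} has a solution of compact support.}
\end{itemize}

\subsection{On the known bounds for the optimal body}

For heat conductors (CO) is true. The problem is then equivalent to optimal transport, and the material lies in the convex hull of the sources \cite{BBu}. The convex hull also contains every web under pure tension \cite{BMMS}. Michell trusses can leave the convex hull \cite{BGS}, and a bound on their support is listed as an open question in \cite{BBo}. For plates, the convex hull bound was suggested by Bouchitt\'e and Fragal\`a \cite{BF1}. Bo{\l}botowski and Bouchitt\'e \cite{BBo} disproved it for grillages and gave a substitute: their optimal grillages lie in the union of the discs whose diameters join points of the load. In all these results the body stays within a distance comparable to the size of the load. We are not aware of an earlier result that decides (CO) for the norms \eqref{eq:IMD} or \eqref{eq:Hooke}.

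\subsection{Two mechanisms that produce unbounded bodies}

We show that (CO) is false.

\begin{enumerate}[label={\Roman*.}]
\item \emph{Bending of a slab} (Theorem \ref{thm:main}). Let $\Omega=\R^2\times(-h,h)$, without any supports. Apply the ten forces $(-1)^j\mbf e_3$ at the points $(\cos\frac{j\pi}5,\sin\frac{j\pi}5,0)$. For every fixed small $h>0$, every solution of the three-dimensional IMD problem has unbounded support. The cost spent beyond the radius $R$ is $R^{2-a+o(1)}$ with an explicit $a$, and far from the load there is no hole whose size is comparable to its distance. With a suitable number of forces, the same holds for $\rho_\nu$ with any $\nu\in(0,\frac12)$.
\item \emph{Auxetic response} (Theorem \ref{thm:whole}). For $\rho_\nu$ with any $\nu\in(-1,0)$, property (CO) fails in $\Omega=\R^2$. It fails in $\Omega=\R^3$ for all negative $\nu$ close to zero.
\end{enumerate}

The first result is the main one. As $h\to0$, problem \eqref{eq:Z} turns into a plate problem; this limit was studied on bounded domains in \cite{BF2}. Once the optimal deflection of a plate is known, equilibrium becomes a linear equation for the amount of material, as is classical in plastic design, see e.g.\ \cite{FT}. In our configuration the Poisson effect makes this equation elliptic, so its solution is positive throughout each loaded sector.

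This does not decide (CO), since compactly supported measures can converge to a measure of full support. The main work is to keep $h$ fixed and to reach arbitrarily large distances, where the amount of material is far below any error of the plate approximation. We do so by showing that nearly optimal displacements cannot depart from one explicit deflection at any scale. The use of compactness scale by scale is in the spirit of \cite{AL}, and the linear estimates in a sector are of the type introduced in \cite{Ko}. No regularity or uniqueness of the optimal body is needed.

\subsection{Adopted conventions and notation}

As in \cite{BCL}, for a symmetric $d\times d$ tensor we write $\Tr\btau=\tr\btau/\sqrt d$, and $\dev\btau$ is its deviator. The Euclidean norm of tensors is $\norm{\cdot}$, the symmetrized tensor product is $\odot$, and $\beps(\mbf u)$ is the symmetrized gradient. A $2\times2$ tensor is viewed as a $3\times3$ one by adding zeros. The norm $\rho$ is always isotropic, i.e.\ invariant under orthogonal conjugation, and $\rho_*$ is its dual norm. Points of $\R^3$ are written as $(x,z)$ with $x\in\R^2$. By $B_R$ we denote the disc of radius $R$ centred at the origin, and by $\eta_\ell\geq 0$ a standard radial mollifier supported in $B_\ell$. For functions $\chi,w$ on $\R^2$ we put
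\begin{equation}\label{eq:H}
\mbf H_\chi[w]:=\nabla^2(\chi w)-\chi\nabla^2w=2\nabla\chi\odot\nabla w+w\nabla^2\chi .
\end{equation}

For an integer $n\geq2$ let
\[
t=\tan\frac{\pi}{2n},\qquad S=\{x\in\R^2:\ |x_2|<tx_1\}.
\]
The reflections in the sides of the sector $S$ generate a group $G$ of order $2n$. A function on $\R^2$ is \emph{even} if $w(\mbf Qx)=w(x)$, and \emph{odd} if $w(\mbf Qx)=(\det\mbf Q)\,w(x)$, for all $\mbf Q\in G$. The same terms apply to measures. An odd function with bounded Hessian vanishes on $\partial S$ and satisfies $|\nabla^iw|\leq C|x|^{2-i}$ for $i=0,1,2$.

In Sections \ref{sec:anal}--\ref{sec:far} the constants $C,c>0$ never depend on the thickness $h$ or on the scale $R$. The sign $\simeq$ means a two-sided bound with such constants.

\section{Useful analytical results}\label{sec:anal}

Fix a positive definite tensor $\mbf A=\mathrm{diag}(A_1,A_2)$ with $t^2A_1<A_2$, and let $L=\mbf A\cdot\nabla^2$. Define $a>2$ by
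\begin{equation}\label{eq:a}
\tan\frac{\pi}{2a}=t\sqrt{A_1/A_2}.
\end{equation}
In the coordinates $\mbf A^{-1/2}x=e^\xi(\cos\vartheta,\sin\vartheta)$ the sector $S$ is the strip $|\vartheta|<\pi/2a$. We have $L=e^{-2\xi}(\partial_\xi^2+\partial_\vartheta^2)$ and $|x|\simeq e^\xi$.

Fix a radial non-decreasing weight $\omega$, smooth outside the origin, with $\omega=|x|^a$ for $|x|\leq\frac12$ and $\omega=1$ for $|x|\geq1$. Let
\begin{equation}\label{eq:Theta}
\Theta=c_\Theta\,e^{-a\xi}\cos a\vartheta\quad\text{in }S,\qquad\text{with }c_\Theta>0\text{ such that }\int_S\omega\Theta\,dx=1 .
\end{equation}
The function $\Theta$ is positive in $S$, vanishes on the sides, and solves $L\Theta=0$. We extend it evenly to the plane. With $S_1=\overline S\cap\{1\leq|x|\leq2\}$, we define for scalar or tensor fields
\begin{gather*}
\norm g_X=\sup_{r>0}\frac{\norm{g(r\,\cdot)}_{C^{1/2}(S_1)}}{\min(r,1)^a},\qquad
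\norm g_Y^2=\int_S\frac{|g|^2}{|x|^a\omega}\,dx,\\
[v]_r=r^{-2}\norm{v(r\,\cdot)}_{C^{1,1/2}(S_1)} .
\end{gather*}
Since $a>2$, we have $|\int_S\Theta g\,dx|\leq C\norm g_Y\leq C\norm g_X$.

\subsection{A linear and a quadratic equation in the sector}

Let $\phi_i$, $i\geq1$, be the normalized Dirichlet eigenfunctions of the interval $|\vartheta|<\pi/2a$. For bounded $g$, the Green operator of $-L$ in $S$ is
\begin{equation}\label{eq:Green}
\mathcal Gg(\xi,\vartheta)=\iint\sum_{i\geq1}\frac{e^{-ia|\xi-\xi'|}}{2ia}\,\phi_i(\vartheta)\phi_i(\vartheta')\;e^{2\xi'}g(\xi',\vartheta')\,d\vartheta'd\xi' .
\end{equation}
Its kernel is the Green function of the strip, so it is positive.

\begin{lemma}\label{lem:linear}
Let $g\in X$ and $\psi=\mathcal Gg$. Then $-L\psi=g$ in $S$, and the odd extension of $\psi$ has bounded Hessian. If moreover $\int_S\Theta g\,dx=0$, then
\[
|\psi|\leq C\norm g_X|x|^2\omega,\qquad\norm{\nabla^2\psi}_X\leq C\norm g_X,\qquad\norm{\nabla^2\psi}_Y\leq C\norm g_Y .
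\]
\end{lemma}

\begin{proof}
By Parseval's identity, the $L^1$-norm of the kernel in \eqref{eq:Green} with respect to either angle is at most $Ce^{-a|\xi-\xi'|}$. By the Schur test, on the strip,
\begin{equation}\label{eq:Schur}
\norm{e^{-\lambda\xi}\psi}_{L^p}\leq C_\lambda\norm{e^{(2-\lambda)\xi}g}_{L^p},\qquad p\in\{2,\infty\},
\end{equation}
whenever $|\lambda|<a$. Take $p=\infty$ and $\lambda=2$, and apply the boundary Schauder estimates \cite[Chapter 6]{GT} on unit pieces of the strip. This gives $|\nabla^i\psi|\leq C\norm g_X|x|^{2-i}$ for $i\leq2$. As $\psi=0$ on $\partial S$, the first claim follows.

If $\int_S\Theta g\,dx=0$, we may subtract $\frac1{2a}e^{a(\xi-\xi')}\phi_1(\vartheta)\phi_1(\vartheta')$ from the kernel. The bound on the kernel becomes $Ce^{a(\xi-\xi')}$ for $\xi>\xi'$ and $Ce^{2a(\xi-\xi')}$ for $\xi<\xi'$. Hence \eqref{eq:Schur} also holds for $a<\lambda<2a$. The choices $p=\infty$, $\lambda\in\{2,a+2\}$ give the bound on $\psi$, and the Schauder estimates give the bound in $X$. Finally, $(|x|^a\omega)^{-1}\simeq|x|^{-a}+|x|^{-2a}$. So the choices $p=2$, $\lambda\in\{1+\frac a2,1+a\}$ and the local $H^2$ estimates \cite[Chapter 9]{GT} give the bound in $Y$. All four values of $\lambda$ are allowed because $a>2$.
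\end{proof}

\begin{lemma}\label{lem:quadratic}
Given $C_0>0$, there is $\delta_0>0$ with the following property. Let $\mbf H$ be a symmetric tensor field and $g$ a function with $\norm{\mbf H}_X\leq\delta_0$ and $\norm g_X\leq\delta_0$. Then there are a number $\gamma$ and an odd function $\psi$ with bounded Hessian such that $\mbf J=\mbf H+\nabla^2\psi$ solves
\begin{equation}\label{eq:quadratic}
\mbf A\cdot\mbf J-2C_0\frac{\norm{\mbf J}^2}{\omega}=g+\gamma\omega\qquad\text{in }S.
\end{equation}
Moreover, $|\gamma|\leq C$, $|\psi|\leq C|x|^2\omega$, $\norm{\nabla^2\psi}\leq C\omega$, and
\begin{equation}\label{eq:gamma}
\gamma\geq\int_S\Theta\,(\mbf A\cdot\mbf H-g)\,dx-C\big(\norm{\mbf H}_Y^2+\norm g_Y^2\big).
\end{equation}
\end{lemma}

\begin{proof}
For $b\in X$ put $Tb=-\nabla^2\mathcal G\big(b-\omega\int_S\Theta b\,dx\big)$. By Lemma \ref{lem:linear}, $T$ is bounded in the norms of both $X$ and $Y$. Consider the equation
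\[
\mbf J=\mbf H+Tb(\mbf J),\qquad b(\mbf J):=g-\mbf A\cdot\mbf H+2C_0\norm{\mbf J}^2/\omega .
\]
The bilinear map $(\mbf J,\mbf J')\mapsto\mbf J\cdot\mbf J'/\omega$ is bounded on $X$. For small $\delta_0$ the contraction principle gives a solution with $\norm{\mbf J}_X\leq C\delta_0$. It satisfies \eqref{eq:quadratic} with $\gamma=-\int_S\Theta\,b(\mbf J)\,dx$, and Lemma \ref{lem:linear} gives the bounds on $\psi$. Furthermore,
\[
\norm{\mbf J}_Y\leq C(\norm{\mbf H}_Y+\norm g_Y)+C\delta_0\norm{\mbf J}_Y,
\]
and the last term is absorbed for small $\delta_0$. Since $\int_S\Theta\norm{\mbf J}^2/\omega\,dx\leq C\norm{\mbf J}_Y^2$, we obtain \eqref{eq:gamma}.
\end{proof}

\subsection{An inequality for supersolutions}

The next lemma shows that for $\mbf H=\mbf H_\omega[V]$, with $V$ a small supersolution, the linear term in \eqref{eq:gamma} is positive and dominates the quadratic one.

\begin{lemma}\label{lem:super}
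Let $V$ be odd, with bounded Hessian, and let $LV\leq0$ in $S$. Put
\[
\mathcal D(V)=\int_S\Theta\,\mbf A\cdot\mbf H_\omega[V]\,dx.
\]
Then either $V\equiv0$, or $V>0$ in $S$ and $\mathcal D(V)>0$. If $|\nabla V|\leq\delta|x|$ in $B_2$, then
\begin{equation}\label{eq:super}
\norm{\mbf H_\omega[V]}_Y^2\leq C\delta\,\mathcal D(V),
\end{equation}
with $C$ independent of $V$ and $\delta$.
\end{lemma}

\begin{proof}
Let $b=-LV\geq0$. The function $V-\mathcal Gb$ is harmonic in the strip, vanishes on its sides, and is $O(e^{2\xi})$. Its $i$-th Fourier coefficient is a combination of the real exponentials with rates $\pm ia$, so it vanishes. Thus $V=\mathcal Gb$.

Green's formula gives $\int_S\Theta\,L(\omega V)\,dx=0$. Indeed, the terms on the arc $|x|=r$ are $O(r^2)$ as $r\to0$ and $O(r^{2-a})$ as $r\to\infty$. Hence
\[
\mathcal D(V)=\int_S\omega\Theta\,b\,dx,
\]
and the alternative follows.

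Take a cut-off function $\theta$ supported in $B_2$ and equal to $1$ on $B_1$, and let $\zeta=\theta/|x|$. Integration by parts yields
\[
\int_S\zeta^2\mbf A\nabla V\cdot\nabla V\,dx=\int_S\zeta^2Vb\,dx+\frac12\int_SV^2L(\zeta^2)\,dx .
\]
Integrating $\nabla V$ along circular arcs, we find $0\leq V\leq C\delta|x|^2\cos a\vartheta$ in $S\cap B_2$. Therefore
\begin{align*}
\norm{\mbf H_\omega[V]}_Y^2&\leq C\int_{S\cap B_1}\Big(\frac{|\nabla V|^2}{|x|^2}+\frac{V^2}{|x|^4}\Big)dx\\
&\leq C\delta\int_{S\cap B_2}\Big(b+\frac V{|x|^2}\Big)\cos a\vartheta\,dx .
\end{align*}
Note that $\omega\Theta\simeq\min(1,e^{-a\xi})\cos a\vartheta$. So the part of the last integral that contains $b$ is at most $C\mathcal D(V)$. For the other part, \eqref{eq:Green} gives
\[
\int V(\xi,\vartheta)\cos a\vartheta\,d\vartheta=\frac1{2a}\iint e^{-a|\xi-\xi'|}\,e^{2\xi'}b\,\cos a\vartheta'\,d\vartheta'd\xi' .
\]
We integrate this over $\xi\leq C$ and use $\int_{-\infty}^Ce^{-a|\xi-\xi'|}d\xi\leq C\min(1,e^{-a\xi'})$. This part is thus also at most $C\mathcal D(V)$.
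\end{proof}

\section{The problem of compliance minimization in a slab}\label{sec:problem}

\subsection{The stress-based formulation and its dual}

We recall the reduction of \cite{BBu,BL} in a form that covers unbounded domains. Let $\Omega$ be open and convex. Let $f$ be a compactly supported vector measure on $\Ob$ that is \emph{balanced}, i.e.\ does no work on rigid motions. The set $\Sigma_f(\Omega)$ consists of the finite symmetric tensor measures on $\Ob$ such that
\begin{equation}\label{eq:equil}
\int\beps(\mbf u)\cdot\btau=f(\mbf u)\qquad\text{for all }\mbf u\in C^1_c(\R^d;\R^d).
\end{equation}
By the inequalities of Korn and Morrey, on a bounded Lipschitz domain a field with bounded strain differs from a rigid motion by at most $C\norm{\beps(\mbf u)}_\infty$. Hence $f(\mbf u)\leq C\sup_{\Ob}\norm{\beps(\mbf u)}$. The Hahn--Banach and Riesz theorems then show that the minimum \eqref{eq:Z} is attained, and that
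\begin{equation}\label{eq:dual}
Z(\Omega)=\sup\big\{f(\mbf u):\ \mbf u\in C_c^\infty(\R^d;\R^d),\ \ \rho_*(\beps(\mbf u))\leq1\text{ on }\Ob\big\}.
\end{equation}

For measures $k,\mu\geq0$ the compliance $\mathcal C(k,\mu)$ is the least value of
\[
d\int s^2\,k(dx)+2\int\norm{\mbf s}^2\mu(dx)
\]
over $\btau\in\Sigma_f(\Omega)$ of the form $\Tr\btau=d\,s\,k$, $\dev\btau=2\,\mbf s\,\mu$. The Schwarz inequality gives $\Lambda\,\mathcal C(k,\mu)\geq Z^2$, where $Z=Z(\Omega)$ is computed with $\rho_{\rm IMD}$. By its equality case, the minimal compliance is $Z^2/\Lambda$, and the optimal moduli are exactly
\begin{equation}\label{eq:moduli}
d\hat k=\frac\Lambda Z|\Tr\hat\btau|,\qquad2\hat\mu=\frac\Lambda{\beta Z}\norm{\dev\hat\btau},
\end{equation}
with $\hat\btau$ solving \eqref{eq:Z}. The cost of the optimal body is thus distributed in proportion to $\rho(\hat\btau)$.

\subsection{The Poisson condition}

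From now until the end of Section \ref{sec:far} we take $d=3$. For symmetric $2\times2$ tensors define the isotropic norm
\[
\bar\rho_*(\mbf B)=\min_{e\in\R}\rho_*(\mbf B+e\,\ee).
\]
If $\mbf B$ is the horizontal block of a tensor $\beps$, then $\bar\rho_*(\mbf B)\leq\rho_*(\beps)$. To see this, average $\beps$ with its reflection in the horizontal plane. Our assumption on $\rho$ and $n$ is as follows.

\begin{itemize}[leftmargin=1.4cm]
\item[(P)] \emph{Let $\mbf E=\kappa\,\mathrm{diag}(-t^2,1)$, with $\kappa>0$ such that $\bar\rho_*(\mbf E)=1$. There are a positive definite tensor $\mbf A=\mathrm{diag}(A_1,A_2)$ and $C_0>0$ such that, for all $\mbf J$,}
\end{itemize}
\begin{equation}\label{eq:P}
\bar\rho_*(\mbf E-\mbf J)\leq1-\mbf A\cdot\mbf J+C_0\norm{\mbf J}^2 .
\end{equation}
Then $\mbf A$ is the gradient of $\bar\rho_*$ at $\mbf E$. Consequently $\mbf A\cdot\mbf B\leq\bar\rho_*(\mbf B)$ for all $\mbf B$, and $\mbf A\cdot\mbf E=1$. In particular $t^2A_1<A_2$, so Section \ref{sec:anal} applies. In mechanical terms, (P) says that the biaxial tension $\mbf A$ is accompanied by a contraction in one direction.

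\begin{proposition}\label{prop:P}
Condition {\rm(P)} holds for $\rho_{\rm IMD}$ whenever $n\geq5$. It holds for $\rho_\nu$ whenever $t^2<\nu<\frac12$.
\end{proposition}

\begin{proof}
It suffices to show that $\bar\rho_*(\mbf E-\mbf J)^2\leq1-2\mbf A\cdot\mbf J+C\norm{\mbf J}^2$, because $y\leq\frac12(1+y^2)$.

For $\rho_\nu$ we have $(1-\nu^2)\bar\rho_*(\mbf B)^2=(1-\nu)\norm{\mbf B}^2+\nu(\tr\mbf B)^2$. Expanding the square gives the claim, with $\mbf A$ a positive multiple of $\mathrm{diag}(\nu-t^2,1-\nu t^2)$.

For $\rho_{\rm IMD}$ we have $\beta=\sqrt5$ and $\rho_*(\beps)=\max\{|\Tr\beps|,\norm{\dev\beps}/\sqrt5\}$. Let $\mbf A$ be the positive multiple of $\mathrm{diag}(s,1,0)$ with $\rho(\mbf A)=1$, where $0\leq s\leq\frac12$. Put
\[
\mbf D=\dev\mbf A/\norm{\dev\mbf A},\qquad\hat{\mbf E}=\mbf I/\sqrt3+\sqrt5\,\mbf D.
\]
Then $\rho_*(\hat{\mbf E})=\mbf A\cdot\hat{\mbf E}=1$, so the horizontal block of $\hat{\mbf E}$ has unit norm $\bar\rho_*$. With $y=\big(\frac25(1-s+s^2)\big)^{-1/2}$ we compute
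\[
-\frac{\hat E_{11}}{\hat E_{22}}=\frac{y(1-2s)-1}{y(2-s)+1}.
\]
This ratio is $0.139\ldots$ for $s=0$, and it is negative for $s=\frac12$. For $n\geq5$ we have $t^2\leq1-2/\sqrt5=0.105\ldots$ Hence the ratio equals $t^2$ for some $s\in(0,\frac12)$, and the horizontal block of $\hat{\mbf E}$ is then $\mbf E$.

Given $\mbf J$, let $\hat{\mbf J}=\mbf J+(\sqrt3\,\mbf A\cdot\mbf J-\tr\mbf J)\,\ee$. Then $\Tr\hat{\mbf J}=\mbf A\cdot\mbf J=\mbf A\cdot\hat{\mbf J}$. Since $\Tr\mbf A+\sqrt5\norm{\dev\mbf A}=1$, it follows that $\mbf D\cdot\hat{\mbf J}=\sqrt5\,\mbf A\cdot\mbf J$. Therefore both $|\Tr(\hat{\mbf E}-\hat{\mbf J})|^2$ and $\frac15\norm{\dev(\hat{\mbf E}-\hat{\mbf J})}^2$ are at most $1-2\mbf A\cdot\mbf J+\norm{\hat{\mbf J}}^2$.
\end{proof}

\subsection{The main result}

Let $\Omega_h=\R^2\times(-h,h)$ with $0<h\leq1$. Fix a non-zero odd measure $q$, supported in $\overline{B_1}$ and non-negative on $S$. The load is transverse and acts in the middle plane:
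\begin{equation}\label{eq:load}
f(\mbf u)=h\int u_3(x,0)\,q(dx).
\end{equation}
The factor $h$ is only a normalization. The load is balanced, since odd measures annihilate affine functions. The simplest example consists of $2n$ alternating forces at the vertices of a regular polygon.

We write $Z_h=Z(\Omega_h)$. For a solution $\hat\btau$ of \eqref{eq:Z}, let $\m$ be the projection of the measure $\rho(\hat\btau)$ onto the middle plane. By \eqref{eq:moduli}, in the IMD method $\m$ is proportional to $3\hat k+10\hat\mu$ integrated across the thickness.

\begin{theorem}\label{thm:main}
Assume {\rm(P)}, and let $a$ and $\Theta$ be given by \eqref{eq:a} and \eqref{eq:Theta}. There is $h_0>0$ such that for every fixed $h\leq h_0$, every solution $\hat\btau$ of \eqref{eq:Z} in $\Omega_h$ with the load \eqref{eq:load} has unbounded support. More precisely, as $R\to\infty$:
\begin{enumerate}[label={(\roman*)}]
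\item $\m(\{|x|>R\})=R^{\,2-a+o(1)}$;
\item for every disc $U$ with $0\notin\overline U$,
\[
\frac{\m(RU)}{\m(\{|x|>R\})}\longrightarrow\frac{\int_U\Theta\,dx}{\int_{|x|>1}\Theta\,dx}>0 .
\]
\end{enumerate}
\end{theorem}

By scaling, one may equally fix the slab and spread the load over a large enough disc. For bounded design domains the theorem has the following consequence.

\begin{corollary}\label{cor:bounded}
Fix $h\leq h_0$ and let $\Omega_{h,R}=B_R\times(-h,h)$, $R>1$. Then $Z(\Omega_{h,R})>Z_h$ for every $R$, and $Z(\Omega_{h,R})\to Z_h$ as $R\to\infty$. For every $R_1$ and all sufficiently large $R$, every optimal body in $\Omega_{h,R}$ has material in $\{|x|>R_1\}$.
\end{corollary}

Both statements are proved in Section \ref{sec:far}.

\section{Reduction to the middle plane}\label{sec:reduction}

\subsection{Displacements and bending moments}

To a deflection $w=w(x)$ we assign the Kirchhoff displacement
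\[
\mbf K(w)=\Big(-\frac zh\nabla w,\ \frac1hw\Big),\qquad\beps(\mbf K(w))=-\frac zh\nabla^2w .
\]
Write $\mbf u=(\mbf u',u_3)$. The constraint and the work in \eqref{eq:dual} are preserved by the transformations
\begin{gather*}
\mbf u\mapsto(\det\mbf Q)\,(\mbf Q^\top\mbf u',u_3)(\mbf Qx,z),\quad\mbf Q\in G,\\
\mbf u\mapsto(-\mbf u',u_3)(x,-z).
\end{gather*}
Let $\mathcal U_h$ be the set of admissible fields in \eqref{eq:dual} that are invariant under them. By averaging, $Z_h$ is the supremum of $f$ over $\mathcal U_h$. We call $\Delta(\mbf u)=Z_h-f(\mbf u)$ the \emph{gap} of $\mbf u$. No symmetry of $\hat\btau$ is assumed.

\begin{lemma}\label{lem:Kirchhoff}
For $\mbf u\in\mathcal U_h$, define its deflection $w=h\,\eta_h*u_3(\cdot,0)$ and the remainder $\mbf r=\mbf u-\mbf K(w)$. Then $w$ is odd, $\norm{\nabla^2w}\leq C$, and $|\mbf r|\leq Ch$ on $\overline{\Omega_h}$. Moreover,
\begin{equation}\label{eq:face}
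-Lw\leq1-\dive\big(\mbf A\,\mbf r'(\cdot,h)\big).
\end{equation}
In particular, $f(\mbf u)=\int w\,dq+O(h^2)$ and $Z_h\leq C$.
\end{lemma}

\begin{proof}
Fix $x_0$. By the inequalities of Korn and Morrey and by scaling, on $(x_0+B_h)\times(-h,h)$ the field $\mbf u$ is within $Ch$ of a rigid motion. After averaging over the symmetry in $z$, this motion is $\mbf K(l)$ with $l$ affine. Thus $|hu_3(\cdot,0)-l|\leq Ch^2$ on $x_0+B_h$. As $\eta_h*l=l$, we get $|\nabla^i(w-l)(x_0)|\leq Ch^{2-i}$ for $i=0,1,2$. This proves the bounds on $\nabla^2w$ and $\mbf r$.

On the face $z=h$ the horizontal block of $\beps(\mbf u)$ is $-\nabla^2w+\beps(\mbf r'(\cdot,h))$. Its product with $\mbf A$ is at most $1$, which is \eqref{eq:face}. The last assertion follows from \eqref{eq:load} and $|w|\leq C|x|^2$.
\end{proof}

For a $C^2$ function $\chi=\chi(x)$, the field $\mbf u_\chi=\mbf K(\chi w)+\chi\mbf r$ has the third component $\chi u_3$, and
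\begin{equation}\label{eq:cutoff}
\beps(\mbf u_\chi)=\chi\,\beps(\mbf u)-\frac zh\,\mbf H_\chi[w]+\nabla\chi\odot\mbf r .
\end{equation}

The bending moment $\mbf M$ is the projection onto the middle plane of the horizontal block of $\frac zh\hat\btau$. Its variation is at most $C\m$.

\begin{lemma}\label{lem:moment}
If $W$ is smooth with bounded Hessian, then
\begin{equation}\label{eq:M1}
-\int\nabla^2W\cdot\mbf M=\int W\,dq .
\end{equation}
If $\mbf B$ is a bounded measurable field of symmetric $2\times2$ tensors and $\ell>0$, then
\begin{equation}\label{eq:M2}
\int(\mbf B*\eta_\ell)\cdot\mbf M\leq\int\Big(\bar\rho_*(\mbf B)*\eta_\ell+\frac{Ch}\ell\norm{\mbf B}_{L^\infty(x+B_\ell)}\Big)\m(dx).
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta$ be a cut-off function equal to $1$ near the origin. Use $\mbf K(\theta(\cdot/R)W)$ in \eqref{eq:equil}. These fields have uniformly bounded strains, so $R\to\infty$ gives \eqref{eq:M1}.

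Choose a measurable $e=e(x)$ with $\rho_*(\mbf B+e\,\ee)=\bar\rho_*(\mbf B)$; then $|e|\leq C\norm{\mbf B}$. The field $\frac{z^2}{2h}(e*\eta_\ell)\,\mbf e_3$ is bounded together with its gradient, so after a cut-off it can be used in \eqref{eq:equil}. It vanishes on the middle plane, hence does no work. Its strain is
\[
\frac zh(e*\eta_\ell)\,\ee+\frac{z^2}{2h}\nabla(e*\eta_\ell)\odot\mbf e_3 .
\]
Therefore the left-hand side of \eqref{eq:M2} equals
\[
\int\frac zh\big((\mbf B+e\,\ee)*\eta_\ell\big)\cdot\hat\btau+\int\frac{z^2}{2h}\big(\nabla(e*\eta_\ell)\odot\mbf e_3\big)\cdot\hat\btau .
\]
We conclude by $|z|\leq h$, Jensen's inequality for $\rho_*$, and $\norm{\nabla\eta_\ell}_{L^1}\leq C/\ell$.
\end{proof}

\subsection{The limit of vanishing thickness}

Let $w^0$ be the odd function given by
\[
w^0(x)=\frac\kappa2\,(t^2x_1^2-x_2^2)\qquad\text{for }x\in S.
\]
Its Hessian is bounded. In $S$ we have $-\nabla^2w^0=\mbf E$ and $-Lw^0=1$. On the sector $\mbf QS$ put
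\[
\mbf E(x)=(\det\mbf Q)\,\mbf Q\mbf E\mbf Q^\top,\qquad\mbf A(x)=(\det\mbf Q)\,\mbf Q\mbf A\mbf Q^\top.
\]
Then $-\nabla^2w^0=\mbf E(x)$ a.e. By isotropy, \eqref{eq:P} holds with $\mbf E(x)$ and $\mbf A(x)$ in every sector. If $\psi$ is odd, then $\mbf A(x)\cdot\nabla^2\psi$ is even.

The amount of material up to the scale $R$ will be measured by
\[
N(R)=\int\min(|x|,R)^a\,\m(dx).
\]
This function is non-decreasing. It is bounded if $\hat\btau$ has compact support.

\begin{proposition}\label{prop:thin}
Let $h_j\to0$.
\begin{enumerate}[label={(\roman*)}]
\item If $\mbf u_j\in\mathcal U_{h_j}$ and $\Delta(\mbf u_j)\to0$, then the deflections $w_j$ converge to $w^0$ in $C^{1,1/2}_{\rm loc}(\R^2)$.
\item For any solutions $\hat\btau_j$ and any $R_j\to\infty$, we have $N_j(R_j)\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\ell_j=\sqrt{h_j}$. For any $W$ with bounded Hessian, Lemma \ref{lem:moment} gives
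\begin{equation}\label{eq:thin}
\int W\,dq\leq\liminf_j\int\bar\rho_*(\nabla^2W)*\eta_{\ell_j}\,d\m_j .
\end{equation}
The total mass of $\m_j$ is $Z_{h_j}$. So the choice $W=w^0$ shows that $\liminf Z_{h_j}\geq Z_0:=\int w^0dq$.

By Lemma \ref{lem:Kirchhoff}, along a subsequence $w^0-w_j\to V$ in $C^{1,1/2}_{\rm loc}$. The limit is odd, has bounded Hessian, and satisfies $LV\leq0$ in $S$ by \eqref{eq:face}. Also $Z_{h_j}\to Z_0-2n\int_SV\,dq$. Hence $\int_SV\,dq\leq0$, and Lemma \ref{lem:super} forces $V=0$. This proves (i), and also that $Z_{h_j}\to Z_0$.

Take $0\leq g\in C_c^\infty(S)$, extended evenly, and $\psi=\mathcal Gg$, extended oddly. By \eqref{eq:P}, the function $W=w^0+s\psi$ satisfies $\bar\rho_*(\nabla^2W)\leq1+sg+O(s^2)$. We insert this in \eqref{eq:thin} and let $s\downarrow0$ to obtain
\[
\liminf_j\int g\,d\m_j\geq2n\int_S\mathcal Gg\,dq .
\]
Fix a compact subset of $S$ of positive measure $q$. For $(\xi,\vartheta)$ in this set and large $\xi'$, the first term of the series \eqref{eq:Green} dominates the sum of the others, because $|\phi_i|\leq i|\phi_1|$. So there is $R_0$ such that the right-hand side is at least $c\int_S\Theta g\,dx$ whenever $g$ vanishes in $B_{R_0}$. If $g\leq|x|^a$, then $\int g\,d\m_j\leq N_j(R_j)$ for large $j$. Since $\int_{S\setminus B_{R_0}}|x|^a\Theta\,dx=\infty$, assertion (ii) follows.
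\end{proof}

\section{The far field of the optimal body}\label{sec:far}

\subsection{Passing to large scales}

Define the rescaled measure $P_R$ on $\R^2\setminus\{0\}$ by
\[
\int g\,dP_R=\frac{\int g(x/R)\,\m(dx)}{\int\omega(x/R)\,\m(dx)} ,
\]
so that $\omega P_R$ is a probability. The next proposition is the core of the proof. The thickness in it need not tend to zero.

\begin{proposition}\label{prop:key}
There is $\delta_1>0$ with the following property. Let $h_j\leq1$ and $R_j\geq1$. Let $\hat\btau_j$ be solutions in $\Omega_{h_j}$, and let $\mbf u_j\in\mathcal U_{h_j}$ have the deflections $w_j$. Assume that
\begin{equation}\label{eq:hyp}
\begin{gathered}
N_j(R_j)\to\infty,\qquad\Delta(\mbf u_j)\leq R_j^{-a},\\
[w^0-w_j]_r\leq\delta_1\quad\text{for }1\leq r\leq R_j .
\end{gathered}
\end{equation}
Then $[w^0-w_j]_{R_j}\to0$. Moreover, if $P_j$ is the measure $P_{R_j}$ built from $\hat\btau_j$, then $\omega P_j\to\frac1{2n}\omega\Theta\,dx$ narrowly on $\R^2\setminus\{0\}$.
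\end{proposition}

\begin{proof}
We may pass to subsequences freely. Since $Z_{h_j}\leq C$, we have $R_j\to\infty$.

\emph{Step 1: the limit deflection.} The functions $V_j=R_j^{-2}(w^0-w_j)(R_j\,\cdot)$ are odd and have uniformly bounded Hessians. We may assume that $V_j\to V$ in $C^{1,1/2}_{\rm loc}$. By \eqref{eq:face}, in $S$ the function $LV_j$ is bounded above by the divergence of a field of size $C/R_j$. Hence $LV\leq0$ in $S$. By \eqref{eq:hyp}, $|\nabla V|\leq\delta_1|x|$ in $B_2$.

Let $\theta$ be smooth and radial, equal to $0$ on $B_1$ and to $1$ outside $B_2$. Put $\mbf H_j=\theta(R_j\,\cdot)\,\mbf H_\omega[V_j]$. This field is supported in $\{1/R_j\leq|x|\leq1\}$, so \eqref{eq:hyp} gives $\norm{\mbf H_j}_X\leq C\delta_1$. By dominated convergence, $\mbf H_j\to\mbf H_\omega[V]$ in $Y$.

Take $g\in X$ with $\norm g_X\leq\delta_0$, extended evenly. If $\delta_1$ is small, Lemma \ref{lem:quadratic} applies to $\mbf H_j$ and $g$, with $C_0$ from (P). It furnishes $\psi_j$ and $\gamma_j$. We fix $\delta_1$ so small that \eqref{eq:gamma} and \eqref{eq:super} imply
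\begin{equation}\label{eq:gammalim}
\liminf_j\gamma_j\geq\frac12\mathcal D(V)-\int_S\Theta g\,dx-C\norm g_Y^2 .
\end{equation}

\emph{Step 2: negligible terms.} Fix $\ell\geq1$ and $\varphi\in C_c^\infty(\R^2\setminus\{0\})$, not necessarily odd. In Steps 2 and 3 we omit the index $j$. Constants may depend on $\varphi$; only those denoted by $C_\ell$ may depend on $\ell$. Put
\[
\chi(x)=R^a\omega(x/R),\qquad I=\int\chi\,d\m\simeq N(R)\to\infty .
\]
Then $\chi\leq C|x|^a$, and $|\nabla^i\chi|\leq C\chi/|x|^i$ for $i\leq3$. Call a function \emph{negligible} if its modulus is at most $C_\ell\big(1+\chi(x)(1+|x|)^{-1/2}\big)$. For any $K\geq1$, the $\m$-integral of a negligible function is bounded by $C_\ell(K^a+K^{-1/2}I)$. It is therefore $o(I)$.

The measure $\rho(\hat\btau)-\beps(\mbf u)\cdot\hat\btau$ is non-negative, and its total mass is $\Delta(\mbf u)$. As $\chi\leq R^a$, we have $I\leq1+\int\chi\,\beps(\mbf u)\cdot\hat\btau$. Now use $\mbf u_\chi$ in \eqref{eq:equil}. Its work is bounded, since $\chi\leq1$ on the support of $q$. The last term in \eqref{eq:cutoff} is negligible. Hence
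\[
I\leq\int\mbf H_\chi[w]\cdot\mbf M+o(I).
\]
By Lemma \ref{lem:Kirchhoff}, $\norm{\mbf H_\chi[w]}\leq C\chi$ and $|\nabla\mbf H_\chi[w]|\leq C\chi/|x|$. So $\mbf H_\chi[w]-\mbf H_\chi[w]*\eta_\ell$ is negligible, and
\begin{equation}\label{eq:I1}
I\leq\int(\mbf H_\chi[w]*\eta_\ell)\cdot\mbf M+o(I).
\end{equation}

\emph{Step 3: the main inequality.} Define
\[
W=\chi w^0+R^{a+2}(\psi+\varphi)(\cdot/R),\qquad\mbf B=\mbf H_\chi[w]-\nabla^2W .
\]
Then $|W|\leq C|x|^{a+2}$ and $\norm{\mbf B}+\norm{\nabla^2W}\leq C\chi$. By \eqref{eq:M1},
\[
\Big|\int\nabla^2(W*\eta_\ell)\cdot\mbf M\Big|=\Big|\int W*\eta_\ell\,dq\Big|\leq C_\ell .
\]
We may thus replace $\mbf H_\chi[w]$ by $\mbf B$ in \eqref{eq:I1}. Then \eqref{eq:M2} and $h\leq1$ give
\begin{equation}\label{eq:I2}
I\leq\int\bar\rho_*(\mbf B)*\eta_\ell\,d\m+\frac C\ell I+o(I).
\end{equation}
By \eqref{eq:H},
\[
\mbf B(Rx)=R^a\big(\omega\,\mbf E(x)-\mbf J-\nabla^2\varphi\big)(x),\qquad\mbf J:=\mbf H_\omega[V_j]+\nabla^2\psi .
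\]
In $S\cap\{|x|\geq2/R\}$ the field $\mbf J$ solves \eqref{eq:quadratic}. By homogeneity, \eqref{eq:P} and the symmetry yield, for a.e.\ $x$ with $|x|\geq2/R$,
\begin{equation}\label{eq:pointwise}
\begin{gathered}
\bar\rho_*(\mbf B(Rx))\leq R^a\big(\omega-g-\gamma\omega-F_\varphi\big)(x),\\
F_\varphi:=\mbf A(x)\cdot\nabla^2\varphi-2C_0\norm{\nabla^2\varphi}^2/\omega .
\end{gathered}
\end{equation}
Since $g\in X$, convolution with $\eta_\ell$ changes the function $R^a(\omega-g-\gamma\omega)(x/R)$ by at most $C\chi(x)(\ell/|x|)^{1/2}$ at points with $|x|\geq4\ell$. On $B_{4\ell}$ all the functions involved are bounded by $C_\ell$. These errors are negligible. We insert \eqref{eq:pointwise} in \eqref{eq:I2}, cancel $I$ on both sides, and divide by $I$. The result is
\begin{equation}\label{eq:main}
\limsup_j\Big(\gamma_j+\int g\,dP_j+\int F_\varphi*\eta_{\ell/R_j}\,dP_j\Big)\leq\frac C\ell .
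\end{equation}

\emph{Step 4: the case $\varphi=0$.} Let $\ell\to\infty$ in \eqref{eq:main} and use \eqref{eq:gammalim}:
\[
\frac12\mathcal D(V)+\limsup_j\int g\,dP_j\leq\int_S\Theta g\,dx+C\norm g_Y^2 .
\]
For $g=0$ this reads $\mathcal D(V)\leq0$. So $V=0$ by Lemma \ref{lem:super}, and $[w^0-w_j]_{R_j}=[V_j]_1\to0$. Next, replace $g$ by $\pm sg$ and let $s\downarrow0$. We obtain
\begin{equation}\label{eq:evenlimit}
\int g\,dP_j\to\int_S\Theta g\,dx\qquad\text{for every }g\in X\text{, extended evenly}.
\end{equation}

\emph{Step 5: all sectors carry the same mass.} Let $P$ be a vague limit of $P_j$ on $\R^2\setminus\{0\}$. By \eqref{eq:evenlimit}, the images of $P$ under the elements of $G$ add up to $\Theta\,dx$. Thus $P=\Xi\,dx$ with $0\leq\Xi\leq\Theta$. In particular, $P$ does not charge the sides of the sectors, outside which $F_\varphi$ is continuous.

Take $g=0$ in \eqref{eq:main}. Since $\liminf\gamma_j\geq0$, we get $\int F_\varphi\,dP\leq0$. Replacing $\varphi$ by $\pm s\varphi$ and letting $s\downarrow0$, we find
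\[
\int\Xi\,\mbf A(x)\cdot\nabla^2\varphi\,dx=0\qquad\text{for all }\varphi\in C_c^\infty(\R^2\setminus\{0\}).
\]
Hence each function $\Xi(\mbf Q\,\cdot)$ is $L$-harmonic in $S$ and lies between $0$ and $\Theta$. Its Fourier expansion in $\vartheta$ shows that it equals $c_{\mbf Q}\Theta$ for a constant $c_{\mbf Q}$.

Let $\mbf Q$ be the reflection in a side of $S$. Take $\varphi\geq0$ invariant under $\mbf Q$, supported near a point of this side and positive there. The last identity becomes $(c_{\mbf I}-c_{\mbf Q})\int_S\Theta L\varphi\,dx=0$. With $\mbf n$ the outer normal, we have
\[
\int_S\Theta L\varphi\,dx=-\int_{\partial S}\varphi\,\mbf A\nabla\Theta\cdot\mbf n\,ds>0.
\]
So $c_{\mbf I}=c_{\mbf Q}$, and the same argument applies to any two adjacent sectors. Therefore $\Xi=\Theta/2n$. The probabilities $\omega P_j$ converge vaguely to a probability, hence narrowly.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

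\emph{Step 1: the deflection stays close to $w^0$.} We claim that there is $h_0>0$ such that
\begin{equation}\label{eq:close}
\left.\begin{array}{c}h\leq h_0,\quad R\geq1,\\ \mbf u\in\mathcal U_h,\quad\Delta(\mbf u)\leq hR^{-a}\end{array}\right\}
\ \Longrightarrow\ [w^0-w]_r<\delta_1\ \text{ for }1\leq r\leq R .
\end{equation}
Suppose that this fails along a sequence $h_j\to0$. Let $R_j$ be the smallest $r\geq1$ with $[w^0-w_j]_r\geq\delta_1$. Then $\Delta(\mbf u_j)\leq h_jR_j^{-a}$. Proposition \ref{prop:thin}(i) shows that $R_j\to\infty$. By continuity in $r$, we have $[w^0-w_j]_{R_j}=\delta_1$ for large $j$. Choose any solutions $\hat\btau_j$. By Proposition \ref{prop:thin}(ii), $N_j(R_j)\to\infty$. Proposition \ref{prop:key} now gives $[w^0-w_j]_{R_j}\to0$, a contradiction.

Fields with an arbitrarily small gap exist. So \eqref{eq:close} allows us to apply Proposition \ref{prop:key} to every sequence $(h_j,\hat\btau_j,R_j)$ with $h_j\leq h_0$ and $N_j(R_j)\to\infty$. For such a sequence,
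\begin{equation}\label{eq:four}
\frac{N_j(2R_j)}{N_j(R_j)}=\frac{\int\min(|x|,2)^a\,dP_j}{\int\min(|x|,1)^a\,dP_j}\longrightarrow\frac{\int\min(|x|,2)^a\,\Theta\,dx}{\int\min(|x|,1)^a\,\Theta\,dx}=4,
\end{equation}
because $\Theta$ is homogeneous of degree $-a$.

\emph{Step 2: the function $N$ is unbounded.} By \eqref{eq:four} there is $N_0>0$ such that, for all $h\leq h_0$, all solutions and all $R\geq1$,
\[
N(R)\geq N_0\quad\Longrightarrow\quad N(2R)\geq2N(R).
\]
By Proposition \ref{prop:thin}(ii), after decreasing $h_0$ there is $R_*\geq1$ with $N(R_*)\geq N_0$ for all $h\leq h_0$ and all solutions. Iteration gives $N(R)\to\infty$ as $R\to\infty$. In particular, the support of $\hat\btau$ is unbounded.

\emph{Step 3: the asymptotics.} Fix $h\leq h_0$ and $\hat\btau$. By Step 2, the conclusions of Step 1 hold along every sequence $R_j\to\infty$. Hence $\omega P_R\to\frac1{2n}\omega\Theta\,dx$ narrowly, which proves (ii). Moreover, $N(2R)/N(R)\to4$. As $N$ is monotone, $N(R)=R^{2+o(1)}$. Finally, for large $R$,
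\[
\m(\{|x|>R\})=P_R(\{|x|>1\})\int\omega(x/R)\,\m(dx)\simeq R^{-a}N(R),
\]
which proves (i). \qed

\subsection{Proof of Corollary \ref{cor:bounded}}

We have $\Sigma_f(\Omega_{h,R})\subset\Sigma_f(\Omega_h)$, and no solution in $\Omega_h$ has compact support. Hence $Z(\Omega_{h,R})>Z_h$.

Let $R\geq4$, and let $\mbf u$ be a symmetric admissible field in \eqref{eq:dual} for $\Omega_{h,R}$. The proof of Lemma \ref{lem:Kirchhoff} is local, so its bounds hold over $B_{R/2}$. Take a cut-off function $\chi$ at the scale $R$, equal to $1$ on $B_{R/4}$ and supported in $B_{R/2}$. The field $\mbf u_\chi$ coincides with $\mbf u$ over $B_{R/4}$. By \eqref{eq:cutoff}, its strain is bounded by $C$. Using it in \eqref{eq:equil} for a solution in $\Omega_h$, we get
\[
Z(\Omega_{h,R})\leq Z_h+C\,\m(\{|x|\geq R/4\}),
\]
and the right-hand side tends to $Z_h$.

Consequently, every weak-* cluster point of solutions in $\Omega_{h,R}$, $R\to\infty$, is a solution in $\Omega_h$. By Theorem \ref{thm:main} it cannot be supported in $\{|x|\leq R_1\}$. This proves the last assertion. \qed

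\section{On the auxetic costs in the whole space}\label{sec:whole}

For a negative Poisson ratio no boundary is needed. The same is true for the planar IMD method if the weight of the shear modulus in the cost is lowered, i.e.\ if $\beta<1$ in \eqref{eq:IMD}. The construction uses separable fields, of the kind familiar from the crack-tip analysis of power-law materials \cite{Hu}.

\begin{theorem}\label{thm:whole}
Property {\rm(CO)} fails for $\Omega=\R^d$ in the following cases.
\begin{enumerate}[label={(\roman*)}]
\item Let $d=2$, and let $\rho$ be either $\rho_\nu$ with $-1<\nu<0$ or the norm \eqref{eq:IMD} with $0<\beta<1$. There is a smooth balanced load supported in $\overline{B_2}$ for which \eqref{eq:Z} has a unique solution, and its support is $\{|x|\geq1\}$.
\item Let $d=3$. There is $\nu_*>0$ such that the following holds for $\rho_\nu$ with $-\nu_*<\nu<0$. For a suitable load as in {\rm(i)}, applied in the plane $z=0$, problem \eqref{eq:Z} has a unique solution, and its support is $\{|x|\geq1,\ z=0\}$.
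\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: separable fields.} In ordinary polar coordinates $(r,\vartheta)$ we look for smooth fields
\[
\mbf u=r\big(U_1(\vartheta)\mbf e_r+U_2(\vartheta)\mbf e_\vartheta\big),\qquad(\sigma_{rr},\sigma_{\vartheta\vartheta},\sigma_{r\vartheta})=r^{-\lambda}(T_0,T_1,T_2)(\vartheta)
\]
with $\lambda>2$. The strain components are $(U_1,\,U_1+U_2',\,\frac12U_1')$. The equation $\dive\bsig=0$ reads
\begin{equation}\label{eq:polar}
T_1'=(\lambda-2)T_2,\qquad T_2'=(\lambda-1)T_0+T_1 .
\end{equation}
We require that $\det\bsig\neq0$ and $\rho_*(\beps(\mbf u))=1$. We also require that $\beps(\mbf u)\cdot\btau=\rho(\btau)$ holds exactly for the non-negative multiples $\btau$ of $\bsig$.

For the norm \eqref{eq:IMD} take $\lambda=n+2$ and
\[
T_1=-T_0=\sin n\vartheta,\quad T_2=\cos n\vartheta,\quad(U_1,U_2)=\frac{\sqrt2\beta}n(\sin n\vartheta,-\cos n\vartheta).
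\]
Then $\dev\beps(\mbf u)=\beta\bsig/\norm\bsig$ and $|\Tr\beps(\mbf u)|\leq\beta(1+\frac2n)$. The last number is less than $1$ for large $n$, so the requirements are met.

For $\rho_\nu$ write $\nu=-m^2$ with $0<m<1$. We need $\beps(\mbf u)=\nabla\rho_\nu(\bsig)$. The $rr$ and $r\vartheta$ components of this equation hold if
\begin{equation}\label{eq:ode}
\begin{gathered}
T_0=\nu T_1+\varrho\,U_1,\qquad U_1'=\frac{2(1+\nu)T_2}\varrho,\\
\varrho:=\Big(\frac{(1-\nu^2)T_1^2+2(1+\nu)T_2^2}{1-U_1^2}\Big)^{1/2},
\end{gathered}
\end{equation}
since then $\rho_\nu(\bsig)=r^{-\lambda}\varrho$. We solve \eqref{eq:polar}, \eqref{eq:ode} with $(T_1,T_2,U_1)(0)=(0,m,0)$. In the variable $s=m\lambda\vartheta$ the system depends smoothly on $1/\lambda$. As $\lambda\to\infty$, the solution converges to $(\sin s,m\cos s,0)$ in $C^1$ on bounded intervals.

For large $\lambda$, the first zero of $T_2$ therefore depends continuously on $\lambda$ and is asymptotic to $\pi/(2m\lambda)$. For each large $n$ we choose $\lambda$ so that this zero is $\pi/2n$; then $m\lambda/n\to1$. The system is invariant under the two reflections
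\[
(T_1,T_2,U_1)(\vartheta)\ \mapsto\ (-T_1,T_2,-U_1)(-\vartheta)\quad\text{and}\quad(T_1,-T_2,U_1)(\tfrac\pi n-\vartheta).
\]
Hence the solution is global and changes sign under the shift by $\pi/n$. The $\vartheta\vartheta$ component prescribes $U_2'$, which also changes sign under this shift. We take for $U_2$ the primitive with the same property. All the fields are then $2\pi$-periodic. Finally, $T_0T_1-T_2^2\to-m^2$ uniformly, so $\det\bsig\neq0$ for large $n$.

\emph{Step 2: proof of} (i). Let $\theta\geq0$ be smooth, vanishing exactly on $\overline{B_1}$ and equal to $1$ outside $B_2$. The field $\theta\bsig$ is integrable. So the smooth load $f=-\dive(\theta\bsig)=-\bsig\nabla\theta$ is balanced.

The mollifications $\mbf u_\ell$ of $\mbf u$ satisfy $\rho_*(\beps(\mbf u_\ell))\leq1$. They grow linearly, so after a cut-off they can be used in \eqref{eq:equil}. This gives $Z\geq f(\mbf u)=\int\rho(\theta\bsig)$, and $\theta\bsig$ is optimal.

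For any solution $\hat\btau$, the non-negative measures $\rho(\hat\btau)-\beps(\mbf u_\ell)\cdot\hat\btau$ have masses tending to zero. Hence $\hat\btau=\bsig\,\tilde\theta$ outside the origin, for a measure $\tilde\theta\geq0$. Equilibrium gives $\bsig\nabla(\tilde\theta-\theta)=0$ there, so $\tilde\theta-\theta$ is constant. The constant is zero, since $\bsig$ is not integrable at the origin. An atom at the origin would have to be divergence-free, so it vanishes. Thus $\hat\btau=\theta\bsig$.

\emph{Step 3: proof of} (ii). Let $m\leq\frac12$. In three dimensions,
\[
\nabla\rho_\nu(\bsig)=\beps(\mbf u)+e\,\ee,\qquad e=m^2(T_0+T_1)/\varrho.
\]
In the limit $\lambda\to\infty$ we have $e=m^2(1+\nu)\sin s/\varrho$, where $\varrho\geq c\max(m,|\sin s|)$ and
\[
\frac d{ds}\frac{\sin s}\varrho=\frac{2(1+\nu)m^2\cos s}{\varrho^3}.
\]
Thus, for $n$ large depending on $m$, and with absolute constants,
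\[
|e|\leq Cm^2,\qquad|\nabla e|\leq Cmn/|x|,\qquad|\mbf u|\leq C|x|/n .
\]
The last bound holds because $U_1',U_2'$ are bounded, while $U_1,U_2$ change sign under the shift by $\pi/n$.

Put $\zeta=nz/|x|$ and $\Pi=\zeta^2/(1+\zeta^2)$. For $\alpha\in(0,1)$ define the Lipschitz field
\[
\tilde{\mbf u}(x,z)=\Big((1-\alpha\Pi)\,\mbf u(x),\ \frac{|x|}n\,e(x)\arctan\zeta\Big).
\]
Its strain is the sum of three parts:
\begin{itemize}
\item the tensor $(1-\alpha\Pi)\nabla\rho_\nu(\bsig)$;
\item the tensor $-\alpha\nabla_x\Pi\odot\mbf u-(1-\alpha)\Pi\,e\,\ee$, of size at most $C(\alpha/n+m^2)\Pi$;
\item a transverse shear of size at most $C(\alpha+m)\sqrt\Pi$.
\end{itemize}
The norm $\rho_*$ is Hilbertian, and the third part is orthogonal to the first two. So
\[
\rho_*(\beps(\tilde{\mbf u}))^2\leq\big(1-\alpha\Pi+C(\alpha/n+m^2)\Pi\big)^2+C(\alpha+m)^2\Pi\leq1-\tfrac12\alpha\Pi,
\]
provided that $\alpha$ is a small absolute constant and then $m$ and $1/n$ are small enough.

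We repeat Step 2 with $\tilde{\mbf u}$ in place of $\mbf u$. The sheet $\theta\bsig$ in the plane $z=0$ is optimal. The strain constraint is strict off this plane, locally uniformly, so every solution is concentrated on it. The argument for uniqueness then applies unchanged.
\end{proof}

\section{Final remarks and discussion}

\subsection{The role of the Poisson effect}

A cost of linear growth allows voids, but by Theorems \ref{thm:main} and \ref{thm:whole} it does not guarantee a bounded optimal body. The outcome depends on the shape of the norm $\rho$. In the slab, condition (P) forces both principal bending moments to have the same sign within a sector. The material then obeys an elliptic equation and has no outer edge.

Condition (P) fails for the Michell norm, in agreement with the bound for grillages in \cite{BBo}. It also fails for the Euclidean norm of the FMD method. In three dimensions, (CO) is false for $\rho_\nu$ with every small $\nu\neq0$. Thus, if the FMD method has this property, it loses it under arbitrarily small isotropic perturbations of the norm.

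\subsection{The size of the tail}

For the IMD method with ten forces, the proof of Proposition \ref{prop:P} gives $A_1/A_2\approx0.057$, and \eqref{eq:a} gives $a\approx20$. The tail therefore decays very fast, and a computation may well display it as a void. A region that looks empty in a numerical layout need not be empty in the exact solution, even for $p=1$.

\subsection{What remains open}

The threshold $h_0$ comes from compactness and is not explicit. The loads in Theorem \ref{thm:main} have the symmetry of a regular polygon, and we do not claim that unbounded bodies are generic. The paper does not decide (CO) in the whole plane or the whole space for the IMD method with the trace cost, nor for the FMD method.

\end{document}
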